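# An Exact Criterion for Stationary Moments of SGD with Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Wu showed by example that temporal dependence can leave constant-step least-squares SGD with a Gaussian limit and no stationary moments. We determine when this happens. Let $\kappa_*$ be the critical exponent $r$ for the bound $\mathbb E\prod_{i\in T}(1+|X_i|^2)^r\le C^{|T|}$ over finite sets of times. In dimension $p$, the lower small-step limit of the iterate's moment index lies between $\kappa_*$ and $p\kappa_*$. This gives necessary and sufficient conditions, in every dimension, for some moment and for all moments to exist at small steps. Moments of order below $\kappa_*$ converge to their Gaussian values.

The result covers causal linear processes and regenerative processes with exponentially integrable cycle lengths, provided all marginal moments are finite. For linear processes, $\kappa_*$ is the best constant in a deterministic convolution inequality. For ARMA designs the boundary is a lognormal innovation tail. For innovations with density proportional to $e^{-|x|^\alpha}$, moments exist exactly when the filter is of weak type $(\alpha,\alpha)$. An unbounded spectral density destroys all moments at almost every small step, whatever the innovation law.

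## 1 Introduction

Mean-square error bounds, bias expansions and Wasserstein approximations for stochastic gradient descent (SGD) all need moments of the iterate. With independent observations, these follow from moments of the data once the step is small. With dependent observations they can fail altogether. We ask which property of the data stream decides between the two outcomes.

The algorithm is least-squares SGD, also called LMS, with a fixed step $a>0$:
$$
Y_i=X_i^\top\beta^*+Z_i,\qquad \beta_i=\beta_{i-1}+aX_i(Y_i-X_i^\top\beta_{i-1}).\tag{1}
$$
Li and Wu (2026) proved that a finite second design moment yields a stationary solution with a Gaussian small-step limit. They also constructed three dependent designs for which this solution has no positive moment. The known sufficient conditions for moments are far from those examples. The classical one controls exponential moments of sums of squared inputs. We show that the right condition controls exponential moments of sums of their logarithms:
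$$
\mathbb E\prod_{i\in T}(1+|X_i|^2)^r\le C^{|T|}\qquad\text{for every finite }T\subset\mathbb Z.\tag{2}
$$

The simplest consequence concerns $X_i=\rho X_{i-1}+\eta_i$ with $0<\rho<1$ and lognormal innovations of log-variance $v^2$. Let $\kappa(a)$ be the supremum of the orders of finite stationary moments. Then
$$
\kappa(a)\le\frac{\log(1/\rho)}{2v^2}\ \text{ at every small step},\qquad \lim_{a\downarrow0}\kappa(a)=\frac{\log(1/\rho)}{2v^2}.
$$
For $v=1$, an autocorrelation of $0.02$ already makes the stationary variance infinite, and reducing the step does not repair it.

**Moment stability under dependence.** Macchi and Eweda (1983) treat finitely dependent inputs. Guo, Ljung and Wang (1997) treat summable linear filters of a mixing source $\zeta$ satisfying $\mathbb E\exp(c\sum_{i\in T}|\zeta_i|^2)\le Me^{K|T|}$. They characterize the excitation needed within that class, whose sources are sub-Gaussian. For Markov data, Durmus et al. (2021) use a super-Lyapunov drift, and Borkar et al. (2025) use a Donsker–Varadhan drift. Those two papers cover more general recursions than (1), but their conditions force at least stretched-exponential tails. To our knowledge, no necessary and sufficient tail condition was known for either class of designs studied here.

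**Heavy tails of affine recursions.** Kesten (1973) and Goldie (1991) obtain power tails for iid coefficients. Roitershtein (2007) and Collamore (2009) use regeneration to treat Markov coefficients. Gürbüzbalaban et al. (2021) and Damek and Mentemeier (2024) apply the iid theory to SGD. These results work under hypotheses that provide a positive tail exponent. We decide whether a positive exponent exists, and how large a small step can make it.

**Borrowed tools.** The block contraction argument, the summation by parts and the telescoping covariance identity come from Li and Wu. Our sequential entropy decomposition is in the spirit of Marton (1996) and Gozlan et al. (2017). The use of random translates adapts an idea of Stein (1961). Averaging a logarithm over a parameter is familiar from Herman (1983).

**Route through the results.** Section 3 locates the boundary for ARMA designs. Theorem 4.1 is the general criterion, and Theorem 4.2 extends its sufficient half to dependent scores and nonquadratic losses. Theorems 4.4 and 5.1 evaluate the criterion for regenerative and linear designs. Section 6 outlines the argument, and the appendices contain the proofs.

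## 2 Model and assumptions

The dimension $p$ is fixed. We write $|\cdot|$ for Euclidean norm or cardinality, and $\|\cdot\|$ for operator norm. The constants $c,C$ may change between occurrences. Put $H_i=X_iX_i^\top$, $e_i=\beta_i-\beta^*$ and
$$
P_0(a)=I,\qquad P_j(a)=(I-aH_0)(I-aH_{-1})\cdots(I-aH_{-j+1}).
$$

Throughout, the design is stationary, every power of its shift is ergodic, $\mathbb E|X_0|^2<\infty$, and $\mathbb EH_0\succ0$. Except in Theorem 4.2, the errors are iid, centered and independent of the design, with variance $\sigma^2>0$ and all moments finite.

We use two results of Li and Wu (2026, Theorems 4.1 and 4.4). There is $a_0>0$ such that, for $0<a\le a_0$, the products $P_j(a)$ decay exponentially almost surely, and the unique stationary error is
$$
e_0^{(a)}=a\sum_{j\ge0}P_j(a)X_{-j}Z_{-j}.
$$
Moreover, $e_0^{(a)}/\sqrt a\Rightarrow G\sim N_p(0,\sigma^2I/2)$ as $a\downarrow0$. These results are stated there for causal functions of iid innovations. Their proofs use that representation only through ergodicity of the powers of the shift.

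Define the moment index and the persistence index by
$$
\kappa(a)=\sup\{r\ge0:\mathbb E|e_0^{(a)}|^r<\infty\},\qquad
\kappa_*=\sup\{r\ge0:\text{(2) holds for some }C\}.
$$
We consider two classes of designs.

**Assumption L (Linear design).** $X_i=\mu+\sum_{k\ge0}A_k\eta_{i-k}$, where $0<\sum_k\|A_k\|^2<\infty$. The innovations $\eta_i\in\mathbb R^q$ are iid and centered, with nonsingular covariance and all moments finite.

**Assumption R (Regenerative design).** The design is the stationary version of a concatenation of iid cycles. The cycle length $\tau$ is aperiodic and has a finite exponential moment. All moments of $X_0$ are finite.

Assumption L allows long memory and discrete innovations, and imposes no mixing rate. The cycle structure in Assumption R holds for functions of geometrically ergodic Markov chains with a one-step minorization, by splitting (Nummelin, 1984). Assuming all marginal moments isolates the effect of dependence, since an iid design then has $\kappa_*=\infty$.

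## 3 A lognormal boundary for ARMA designs

Measure the innovation tail by
$$
\gamma=\liminf_{t\to\infty}\frac{-\log\mathbb P(|\eta_0|>t)}{(\log t)^2}\in[0,\infty].
$$

**Theorem 3.1 (The lognormal boundary).** Let Assumption L hold.

(i) Suppose that $\sum_kA_kz^k$ is rational with no pole in the closed unit disc. Suppose also that no $x\ne0$ has $A_kx=0$ for all large $k$. Then:

- If $\gamma=0$, then $\kappa(a)=0$ for almost every $a\le a_0$.
- If $0<\gamma<\infty$, then $0<\liminf_{a\downarrow0}\kappa(a)<\infty$.
- If $\gamma=\infty$, then $\kappa(a)\to\infty$ as $a\downarrow0$.

(ii) Suppose that $\rho^{-k}A_k$ converges to an injective matrix, for some real $\rho$ with $0<|\rho|<1$. Then, in every dimension,
$$
\sup_{0<a\le a_0}\kappa(a)=\lim_{a\downarrow0}\kappa(a)=\gamma\log(1/|\rho|).
$$

Part (ii) covers $X_i=\rho X_{i-1}+\eta_i$ in $\mathbb R^p$. It also covers a window of $p$ lags of a scalar ARMA process with a single dominant pole that is real and simple.

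Li and Wu showed that all moments fail for AR(1) designs with innovation tail $\exp\{-(\log t)^\nu\}$, $1<\nu<2$. Their upper endpoint is sharp. At $\nu=2$ the limiting index is $\log(1/\rho)$, and for $\nu>2$ it is infinite.

## 4 A necessary and sufficient condition

**Theorem 4.1 (The moment criterion).** Under Assumption L or R,
$$
\kappa_*\le\liminf_{a\downarrow0}\kappa(a)\le p\,\kappa_*,\tag{3}
$$
and
$$
\mathbb E|e_0^{(a)}/\sqrt a|^r\longrightarrow\mathbb E|G|^r\qquad(0<r<\kappa_*).\tag{4}
$$
Under Assumption L, the bound $\kappa(a)\le p\kappa_*$ holds for almost every $a\in(0,a_0]$. It holds for every such $a$ if $\eta_0$ has a bounded density.

Thus some fixed positive moment is finite at all small steps if and only if (2) holds for some $r>0$. Each moment is finite at sufficiently small steps if and only if (2) holds for every $r$. For $p=1$, the two bounds in (3) coincide. For $1\le r<\kappa_*$, equation (4) upgrades the Gaussian limit to convergence in the Wasserstein distance of order $r$.

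The sufficient half needs neither independent errors nor a quadratic loss. Fix $w\in(0,1]$ and put
$$
\Pi_j(a)=\sup_{w_i\in[w,1]}\|(I-aw_0H_0)\cdots(I-aw_{-j+1}H_{-j+1})\|.
$$

**Theorem 4.2 (Moment contraction).** Let Assumption L or R hold, and let $0<r<\kappa_*$. There are $a_1,c,C>0$ such that
$$
\mathbb E\sup_{j\ge0}\{e^{caj}\Pi_j(a)\}^r\le C\qquad(0<a\le a_1).\tag{5}
$$
Let $e_i=(I-aw_iH_i)e_{i-1}+a\xi_i$, with deterministic $e_0$ and arbitrary random $w_i\in[w,1]$. Suppose that $(\xi_i)$ is stationary and $\|\sum_{i=1}^n\xi_i\|_{L^m}\le C_m\sqrt n$ for all $m,n$. Then
$$
(\mathbb E|e_n|^r)^{1/r}\le C'(e^{-can}|e_0|+\sqrt a)\qquad(n\ge0,\ 0<a\le a_1).\tag{6}
$$

By the mean value theorem, (6) applies to SGD for any loss $\ell(X^\top\beta,Y)$ with $w\le\partial_1^2\ell\le1$ whose scores at $\beta^*$ satisfy the stated bound.

A form of the necessary half holds without either structural assumption.

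**Proposition 4.3 (A general obstruction).** Let $\epsilon>0$, and let $\mathcal A\subset[\epsilon,a_0]$ be Borel with $\Lambda=\int_{\mathcal A}da/a>0$. If $\sup_{a\in\mathcal A}\mathbb E|e_0^{(a)}|^{pr}<\infty$, then
$$
\mathbb E\prod_{i=1}^n\max(1,\epsilon|X_i|^2)^r\le C\exp\Big(\frac{\pi^2rn}{3\Lambda}\Big)\qquad(n\ge1).\tag{7}
$$
In particular, if $\kappa(a)>pr$ on a set of positive Lebesgue measure, then (2) holds for all intervals $T$.

For example, take a finite-variance GARCH(1,1) design with a positive ARCH coefficient and unbounded innovations. With probability at least $c^n$, the innovations are large enough that $X_i^2\ge c2^i$ for all $i\le n$. The expectation in (7) then grows at least like $e^{c'n^2}$. Hence $\kappa(a)=0$ for almost every $a\le a_0$.

### 4.1 Regenerative and Markov designs

For one cycle, let $W_\epsilon=\prod_{i\in\text{cycle}}\max(1,\epsilon|X_i|^2)$.

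**Theorem 4.4 (Cycle formula).** Under Assumption R,
$$
\kappa_*=\sup\{r\ge0:\mathbb EW_\epsilon^r<\infty\text{ for some }\epsilon>0\}.
$$

Condition (2) can also be checked by a drift inequality. Let $X_i$ be a function $g$ of a stationary Markov chain with kernel $P$. Suppose that an integrable $V\ge1$ satisfies
$$
PV\le\lambda V+b\quad(\lambda<1),\qquad P\{(1+|g|^2)^rV\}\le CV.
$$
Then $\sup_kP^kV\le C'V$, and conditioning successively on the times in $T$ gives (2). The drift has to absorb only a polynomial in the design.

## 5 Linear designs and weak-type inequalities

A *pattern* is a finitely supported sequence $u=(u_j)_{j\in\mathbb Z}$ in $\mathbb R^q$. Its response is $(Au)_i=\sum_kA_ku_{i-k}$. Write $\|A\|$ for the norm of this operator on $\ell^2$. This norm is finite exactly when the design has a bounded spectral density.

Define the cost of an innovation value and of a pattern by
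$$
J(x)=\min\{|x|^2,\ 1-\log\mathbb P(|\eta_0-x|\le1)\},\qquad J(u)=\sum_jJ(u_j).
$$
Define the amplification of a response, and the least cost per unit of amplification, by
$$
F_\epsilon(x)=\sum_i\log(1+\epsilon|x_i|^2),\qquad \Gamma(\epsilon)=\inf_{u\ne0}\frac{J(u)}{F_\epsilon(Au)}.
$$
The inequality $F_{t\epsilon}\le tF_\epsilon$ for $t\ge1$, and scaling a pattern to zero, give
$$
\Gamma(\epsilon)/t\le\Gamma(t\epsilon)\le\Gamma(\epsilon)\quad(t\ge1),\qquad \Gamma(\epsilon)\le\frac1{\epsilon\|A\|^2}.\tag{8}
$$

**Theorem 5.1 (Variational formula).** Under Assumption L,
$$
\kappa_*=\lim_{\epsilon\downarrow0}\Gamma(\epsilon).
$$
The value of $\kappa_*$ is unchanged if only intervals are allowed in (2). Moreover, $\kappa(a)\ge c\,\Gamma(a)$ for some $c>0$ and all small $a$.

In particular, $\kappa_*>0$ if and only if $\sum_i\log(1+|(Au)_i|^2)\le C\sum_jJ(u_j)$ for all patterns.

**Corollary 5.2 (Long memory).** Under Assumption L, an unbounded spectral density implies $\kappa(a)=0$ for almost every $a\le a_0$, even with bounded innovations. If the spectral density is bounded and the innovations are sub-Gaussian, then $\kappa(a)\ge c/a$ for small $a$.

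For heavier innovation tails, a bounded spectral density is not enough. Say that $A$ is of *weak type* $(\alpha,\alpha)$ if
$$
\#\{i:|(Au)_i|>t\}\le Ct^{-\alpha}\sum_j|u_j|^\alpha\qquad\text{for all patterns }u\text{ and all }t>0.
$$

**Corollary 5.3 (Weak-type dichotomy).** Under Assumption L, let $\eta_0$ have density proportional to $e^{-|x|^\alpha}$, where $0<\alpha\le2$.

- If $A$ is of weak type $(\alpha,\alpha)$, then $\kappa(a)\asymp a^{-\alpha/2}$ as $a\downarrow0$.
- Otherwise, $\kappa(a)=0$ for every $a\le a_0$.

When $\|A_k\|\asymp(k+1)^{-b}$ with $b>1$, the first case holds exactly when $\alpha b\ge1$.

## 6 Proof mechanism: entropy and superposition

**From iterates to scalar products.** The telescoping identity of Li and Wu shows that the conditional covariance dominates a multiple of every $P_nP_n^\top$. Taking determinants reduces necessity to the scalar product $\prod_i|1-a|X_i|^2|$. Some factors may nearly vanish. Averaging their logarithms over the step bounds that loss.

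**Splitting a rare environment.** An exponential moment is a supremum, over changes of measure, of a gain minus an entropy. Under any change of measure, the innovations split into shocks, a drift and a martingale. The entropy pays for the cost $J$ of the shocks and for the squared norm of the drift. The martingale has bounded fourth moments. It adds expansion of order $a^2$ per update, against contraction of order $a$.

**Repeating a cheap pattern.** One cheap pattern need not destabilize the recursion, because its response may be spread over a long period of contraction. We therefore superpose random translates of it, at a density for which the amplification exceeds any fixed loss per update. Choosing an extremal subpattern controls the effect of overlaps.

## 7 Discussion

For linear and regenerative designs, stationary moments at small steps are governed by joint exponential moments of $\log(1+|X_i|^2)$. Below the persistence index, the Gaussian limit also describes moments. For linear designs, moments of order above $p\kappa_*$ are infinite at almost every small step.

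Two points remain open. When $p\ge2$ and $0<\kappa_*<\infty$, we determine the limiting index only within the factor $p$, except under Theorem 3.1(ii). For general innovations without a bounded density, we do not know whether the exceptional null set of steps is empty.

## Appendix A. From iterate moments to design products

**Lemma A.1.** For $0<a\le a_0$ and $r>0$,
$$
\mathbb E|e_0^{(a)}|^r\ge c_ra^{r/2}\,\mathbb E\sup_n\|P_n(a)\|^r
\ge c_ra^{r/2}\sup_n\mathbb E\prod_{i=1}^n\big|1-a|X_i|^2\big|^{r/p}.
$$

*Proof.* Given the design, $e_0^{(a)}$ has covariance $\sigma^2Q$, where $Q=a^2\sum_jP_jH_{-j}P_j^\top$. We have
$$
P_jP_j^\top-P_{j+1}P_{j+1}^\top=2aP_jH_{-j}P_j^\top-a^2P_jH_{-j}^2P_j^\top.
$$
Summing over $j\ge n$ gives $P_nP_n^\top\preceq2Q/a$.

Conditionally on the design, project $e_0^{(a)}$ on a top eigenvector of $Q$. The result is a weighted sum of iid errors, with variance $\sigma^2\|Q\|$ and fourth moment at most $C\|Q\|^2$. The Paley–Zygmund inequality gives the first bound. The second follows from $\|P_n\|^p\ge|\det P_n|$ and stationarity. ∎

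*Proof of Proposition 4.3.* For $y>0$,
$$
\log|1-y|=\log^+y-\psi(y),\qquad \psi(y)=-\log\{1-\min(y,1/y)\}\ge0,
$$
and $\int_0^\infty\psi(y)\,dy/y=\pi^2/3$. Therefore, for every $x\ge0$,
$$
\frac1\Lambda\int_{\mathcal A}\log|1-ax|\,\frac{da}a\ge\log^+(\epsilon x)-\frac{\pi^2}{3\Lambda}.
$$
By Lemma A.1, $\mathbb E\prod_{i\le n}|1-a|X_i|^2|^r$ is bounded uniformly in $n$ and $a\in\mathcal A$. Average over $a$ and apply Jensen's inequality to obtain (7).

For the last assertion, pass to a subset of positive measure that is bounded away from zero and on which the moment is bounded. Then use $1+x\le C_\epsilon\max(1,\epsilon x)$. ∎

## Appendix B. From product bounds to iterate moments

Fix $m$ and $R$. Call an interval of at most $m$ times a *good block* if $\max|X_i|\le R$ and $\sum H_i\succeq I$ on it. Expanding the product over a good block bounds its norm by
$$
1-aw+(amR^2)^2\le e^{-aw/2}
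$$
for small $a$, uniformly in $w_i\in[w,1]$. Every single factor has norm at most $\max(1,a|X_i|^2)$.

Suppose that $\{-n+1,\ldots,0\}$ contains $N_n$ disjoint good blocks. Put $\Xi_n=\sum_{j<n}\log^+(a|X_{-j}|^2)$. Then
$$
\max_{n\le j\le n'}\log\Pi_j\le\Xi_{n'}-awN_n/2.\tag{9}
$$
Appendices C and E use (9) to prove estimates of the form
$$
\mathbb E\max_{n\le j\le n'}\Pi_j^s\le C_0\exp\{s(C_1a^2n'-c_1an)\}\qquad(0\le n\le n').\tag{10}
$$

**Lemma B.1.** Suppose that (10) holds at a step $a\le\min\{1,a_0,c_1/(4C_1)\}$, and let $r<s$. Then (5) and (6) hold with $c=c_1/4$, and $\mathbb E|e_0^{(a)}|^r\le Ca^{r/2}$. The constants have no further dependence on $a$.

*Proof.* Put $K=\sup_je^{caj}\Pi_j$ and $b=\lceil1/a\rceil$. Applying (10) on each interval $[lb,(l+1)b]$ gives
$$
\mathbb EK^s\le C_0\sum_{l\ge0}\exp\{s\,ab\,c_1(1-l)/2\}\le C,
$$
because $1\le ab\le2$. This proves (5).

Let $S_j=\sum_{l<j}\xi_{n-l}$, and let $K'$ be $K$ shifted to the endpoint $n$. Iterating the recursion and summing by parts gives
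$$
|e_n|\le K'\Big\{e^{-can}|e_0|+ae^{-can}|S_n|+a^2\sum_{j<n}e^{-caj}|X_{n-j}|^2|S_{j+1}|\Big\}.
$$
The last two terms in braces have $L^m$ norm at most $C_m\sqrt a$, for every $m$. Hölder's inequality proves (6).

For independent errors, $\xi_i=X_iZ_i$ satisfies the score bound by Burkholder's inequality. The same summation applies to the stationary series, whose boundary term vanishes almost surely. ∎

## Appendix C. Linear designs: the entropy bound

Write $\Gamma_*=\lim_{\epsilon\downarrow0}\Gamma(\epsilon)$, and assume here that $\Gamma_*>0$. By (8), $\Gamma(1)>0$ and $\|A\|<\infty$. Fix $\theta\in(0,1)$.

We first set the innovations to zero outside a long finite interval. No constant below depends on that interval. The final bounds concern continuous functions of finitely many $X_i$, so Fatou's lemma removes the truncation.

For a law $\nu$ of the remaining innovations, let $h$ be its relative entropy with respect to $\mathbb P$. The Gibbs principle states that
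$$
\mathbb E_\nu\Phi-h\le\log\mathbb Ee^\Phi,\tag{11}
$$
with equality when $d\nu\propto e^\Phi d\mathbb P$. We use equality only when $\Phi$ is bounded below and $e^\Phi$ has polynomial growth. In that case $h$ is finite.

**Lemma C.1 (Shocks, drift and martingale).** Under any $\nu$ with $h<\infty$, one can write $\eta_j=u_j+b_j+\zeta_j$, where
$$
\mathbb E_\nu\{\theta J(u)+|\operatorname{supp}u|\}\le h,\qquad \mathbb E_\nu\sum_j|b_j|^2\le Ch,
$$
and $(\zeta_j)$ is a $\nu$-martingale difference sequence with $\mathbb E_\nu|\zeta_j|^4\le C$. The constant depends only on $\theta$ and the innovation law.

*Proof.* Partition $\mathbb R^q$ into congruent cubes $Q$ of diameter one. On $Q$ we have $e^{J(x)}\le e/\mathbb P(\eta_0\in Q)$. Since all innovation moments are finite,
$$
\mathbb E(1+|\eta_0|^4)e^{\theta J(\eta_0)}\le e\sum_Q\sup_{x\in Q}(1+|x|^4)\,\mathbb P(\eta_0\in Q)^{1-\theta}<\infty.\tag{12}
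$$

Condition on the innovations before $j$. Let $f$ be the conditional $\nu$-density of $\eta_j$ relative to its original law. In the rest of this proof, $\mathbb E$ integrates against that original law. The conditional entropy is $h_j=\mathbb E(f\log f-f+1)$. Its integrand is at least $(\sqrt f-1)^2$, and the chain rule gives $\sum_j\mathbb E_\nu h_j=h$.

Let $B=\{x:\log f(x)>\theta J(x)+2\}$ and $u_j=\eta_j\mathbf 1_B(\eta_j)$. On $B$, the entropy integrand is at least $f(\theta J+1)$. Hence
$$
\mathbb E\,f(\theta J+1)\mathbf 1_B\le h_j,
$$
which gives the first claim.

Put $b_j=\mathbb E\,f\eta\mathbf 1_{B^c}$ and $\zeta_j=\eta_j-u_j-b_j$. On $B^c$ we have $f\le e^{2+\theta J}$, so (12) bounds the conditional fourth moment of $\zeta_j$. Centering gives
$$
b_j=\mathbb E(f-1)\eta\mathbf 1_{B^c}-\mathbb E\eta\mathbf 1_B.
$$
By Cauchy–Schwarz and (12), the first term has squared norm at most
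$$
h_j\,\mathbb E(\sqrt f+1)^2|\eta|^2\mathbf 1_{B^c}\le Ch_j.
$$
The second has squared norm at most $C\,\mathbb E\mathbf 1_B\le C\,\mathbb Ef\mathbf 1_B\le Ch_j$. ∎

**Lemma C.2 (Expansion).** For every finite $T$ and every $a>0$,
$$
\mathbb E_\nu\sum_{i\in T}\log^+(a|X_i|^2)\le\Big\{\frac1{\theta\Gamma(9a)}+Ca\Big\}h+Ca^2|T|.
$$

*Proof.* Write $X=Au+Ab+(\mu+A\zeta)$. Then $\log^+(a|X_i|^2)$ is at most the sum of $\log^+(9a|\cdot|^2)$ over these three terms.

The first term contributes at most $F_{9a}(Au)\le J(u)/\Gamma(9a)$. The second contributes at most $9a\|A\|^2\sum_j|b_j|^2$. For the third, use $\log^+y\le y^2$. Burkholder's inequality and $\sum_k\|A_k\|^2<\infty$ give $\mathbb E_\nu|\mu+(A\zeta)_i|^4\le C$. Now apply Lemma C.1. ∎

**Lemma C.3 (Excitation).** There are $m,R,C$ with the following property. Partition the past into blocks of length $m$, and let $N_n$ count the good ones inside $\{-n+1,\ldots,0\}$. Then
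$$
\mathbb E_\nu N_n\ge n/(8m)-1-Ch.
$$

*Proof.* By ergodicity, choose $m,R$ so that, with probability at least $3/4$, a block has $\max|X_i|\le R-2$ and $\sum H_i\succeq9I$. Put $\delta=m^{-1/2}$. Moving each $X_i$ by at most $\delta$ moves the singular values of the block's design matrix by at most one.

Let $A^D$ retain the lags $k\le D$, and let $X^D=\mu+A^D\eta$. Let $N'$ count the blocks on which $X^D$ has norm at most $R-1$ and Gram matrix at least $4I$. For large $D$, each block qualifies with probability at least $1/2$. Moreover,
$$
N_n\ge N'-\#\{-n<i\le0:|X_i-X_i^D|>\delta\}.
$$

The $l=\lfloor n/m\rfloor$ indicators in $N'$ split into a fixed number $d$ of families, each consisting of independent variables. The inequalities of Hölder and Hoeffding give $\log\mathbb Ee^{-tN'}\le-tl/2+t^2dl/8$. Taking $t=2/d$ in (11) yields
$$
\mathbb E_\nu N'\ge l/4-dh/2.
$$

It remains to count the times with $|X_i-X_i^D|>\delta$. We have
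$$
X-X^D=Au-A^Du+(A-A^D)b+(A-A^D)\zeta.
$$
The four terms are bounded as follows.

- The term $Au$ exceeds $\delta/3$ at no more than $CF_1(Au)\le CJ(u)$ times.
- The term $A^Du$ is nonzero at no more than $(D+1)|\operatorname{supp}u|$ times.
- The drift term exceeds $\delta/3$ at no more than $C_D\sum_j|b_j|^2$ times.
- At each time, the martingale term exceeds $\delta/3$ with $\nu$-probability at most $C\delta^{-2}\sum_{k>D}\|A_k\|^2$.

Choose $D$ so that the last bound is at most $1/(8m)$. Lemma C.1 bounds the expectations of the other three counts by $Ch$. ∎

**Consequences.** Combine Lemmas C.2 and C.3, and take equality in (11) with $\Phi=s(\Xi_{n'}-awN_n/2)$. By (9), estimate (10) holds for small $a$ whenever
$$
0<s\le s_a:=\Big\{\frac1{\theta\Gamma(9a)}+Ca\Big\}^{-1}.\tag{13}
$$
Here $C_0=e^s$, and $C_1,c_1$ do not depend on $s$ or $a$. Since $\theta$ is arbitrary, (10) holds for each fixed $s<\Gamma_*$ and all small $a$. Lemma B.1 and (8) also give $\kappa(a)\ge s_a\ge c\Gamma(a)$.

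Finally, fix $r<\Gamma_*$. For suitable $\theta$ and a fixed small $a$, Lemma C.2 and equality in (11) give
$$
\mathbb E\prod_{i\in T}\max(1,a|X_i|^2)^r\le e^{C|T|}.
$$
This implies (2), so $\kappa_*\ge\Gamma_*$.

## Appendix D. Linear designs: the superposition argument

Write $\varphi(x)=\log(1+|x|^2)$. This function is 1-Lipschitz.

**Lemma D.1 (Testing on sinusoids).** Suppose there is $t>0$ such that $\#\{1\le i\le n:|(Au)_i|>t\}\le n/4$ for all $n$ and all $u$ supported in $[1,n]$ with $\max_j|u_j|\le1$. Then $\|A\|<\infty$.

*Proof.* The sums $\widehat A_l(\omega)=\sum_{k\le l}A_ke^{-\mathrm ik\omega}$ converge in $L^2$ to the transfer function $\widehat A$. Let $z$ be a coordinate vector. Apply the hypothesis to the real and imaginary parts of $u_j=ze^{\mathrm ij\omega}$, $1\le j\le n$. For every $\omega$, at least half of the indices $i\le n$ satisfy $|\widehat A_{i-1}(\omega)z|\le2t$. Thus
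$$
\tfrac12\operatorname{Leb}\{|\widehat Az|>3t\}\le\frac1n\sum_{i=1}^n\operatorname{Leb}\{|(\widehat A_{i-1}-\widehat A)z|>t\}\longrightarrow0.
$$
Hence $\widehat A$ is essentially bounded. ∎

**Lemma D.2 (Entries of small cost).** Let $\|A\|<\infty$ and $s,\epsilon,L>0$. Suppose that $sF_\epsilon(Au)\le J(u)$ whenever all nonzero entries of $u$ have cost at least $L$. Then $\Gamma_*\ge s$.

*Proof.* We have $J(x)\ge\min(|x|^2,1)$, and $J(x)\to\infty$ as $|x|\to\infty$. Hence $|x|^2\le C_LJ(x)$ when $J(x)<L$. Split any pattern as $u=u'+u''$, placing the entries of cost below $L$ in $u''$. For small $\epsilon'\le\epsilon$,
$$
F_{\epsilon'/2}(Au)\le F_{\epsilon'}(Au')+F_{\epsilon'}(Au'')\le J(u')/s+\epsilon'\|A\|^2C_LJ(u'')\le J(u)/s.\qquad∎
$$

**Proposition D.3.** Under Assumption L, if (2) holds for some $r>0$ and all intervals $T$, then $\Gamma_*\ge r$.

*Proof.* **Step 1: the filter is bounded.** Choose $R\ge1$ so that $\mathbb P(|\eta_0|\le R)\ge1/2$ and $\Sigma_R=\mathbb E\eta_0\eta_0^\top\mathbf 1_{\{|\eta_0|\le R\}}$ is invertible. Let $g(\eta)$ be the centered version of $\eta\mathbf 1_{\{|\eta|\le R\}}$.

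There is $c_0>0$ such that, for $|x|\le c_0$, the density $1+x^\top\Sigma_R^{-1}g(\eta)$ lies in $[1/2,3/2]$. It moves the innovation mean to $x$. Given $u$ supported in $[1,n]$ with $\max_j|u_j|\le c_0$, use these densities to move the mean of each $\eta_j$ to $u_j$. The entropy is at most $n$, and $\mathbb E_\nu|X_i-(Au)_i|^2\le C$.

By (11) and the hypothesis, $\sum_{i=1}^n\varphi((Au)_i)\le Cn$. Markov's inequality, scaling and Lemma D.1 give $\|A\|<\infty$.

**Step 2: an inequality with a loss per update.** We claim that every $u$ supported in $[1,n]$ satisfies
$$
r\sum_{i=1}^n\varphi((Au)_i)\le J(u)+C_2n.\tag{14}
$$
Write $u=u'+u''$, placing the entries with $J(u_j)<|u_j|^2$ in $u'$. Consider the event on which:

- $|\eta_j-u_j|\le1$ on the support of $u'$;
- $|\eta_j|\le R$ elsewhere in $[1,n]$;
- $\sum_{i=1}^n|\mu+\sum_{j\le0}A_{i-j}\eta_j|^2\le Cn$.

For large $C$, this event has probability at least $e^{-J(u')}2^{-n-1}$. On it, Step 1 gives $\sum_{i=1}^n|X_i-(Au')_i|\le Cn$. The hypothesis therefore yields (14) for $u'$. Adding $u''$ changes the left side by at most
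$$
r\sqrt n\,\|A\|\,J(u'')^{1/2}\le J(u'')+Cn.
$$

**Step 3: an extremal pattern.** Fix $0<s<r$. Choose $\delta\in(0,1/3)$, then $M\ge1$, then $L\ge sM$, so that
$$
r\{(1-3\delta)M-1\}>sM+2C_2,\qquad \Delta:=4sM^2/L\le\delta^2/128.\tag{15}
$$
We verify the hypothesis of Lemma D.2 for a small $\epsilon\le1/16$ depending only on these constants.

Suppose that a pattern violates it. Replace that pattern by a nonzero restriction $u$ maximizing $F_\epsilon(Au)/J(u)$. Put $F=F_\epsilon(Au)$. Then $J(u)<sF$, and
$$
F_\epsilon(Ad)\le F\,J(d)/J(u)\quad\text{for every restriction }d\text{ of }u.\tag{16}
$$
Let $T$ be the support of $u$, and put $\lambda=M/F$. Since $L|T|\le J(u)$, we have $\lambda|T|\le sM/L\le1$.

Put $x=\sqrt\epsilon Au$. After a translation, choose $D$ so that $T\subset[0,D]$ and $\sum_{k=0}^D\varphi(x_k)\ge(1-\delta)F$. Define
$$
B_1=\sum_{k=0}^D\min(1,|x_k|^2),\qquad B_2=\sum_{k=0}^D\log^+|x_k|^2.
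$$
Then $\lambda(B_1+B_2)\ge(1-\delta)M$.

**Step 4: random translates.** Select each $t\in\mathbb Z$ independently with probability $\lambda$. For a selected $t$, translate $u$ by $t$ and delete all sites covered by another selected translate. Call the remaining piece $u^t$, and put $u^t=0$ for unselected $t$. The pieces have disjoint supports.

Write $x^t=\sqrt\epsilon Au^t$. For selected $t$, we have $x_{i-t}=x_i^t+y_i^t$, where $y^t$ is the scaled response to the deleted part.

Fix $D<i\le n$. Call a selected $t\in[i-D,i]$ *intact* if $|x_i^t|\ge|x_{i-t}|/2$, and *damaged* otherwise. A damaged $t$ satisfies $\varphi(x_{i-t})\le4\varphi(y_i^t)$. Given that $t$ is selected, each of its sites is deleted with probability at most $\lambda|T|$. Translation invariance and (16) give
$$
\mathbb E\sum_{t\text{ damaged}}\varphi(x_{i-t})\le4\lambda\cdot\lambda|T|F\le\Delta.\tag{17}
$$

Take independent fair coins $\chi_t\in\{0,1\}$. Put $U=\sum_{t=1}^n\chi_tu^t$ and $\Theta=\sqrt\epsilon AU$. Then $U$ is supported in $[1,n+D]$, and $\mathbb EJ(U)\le nsM/2$. By (14),
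$$
r\sum_{i=D+1}^n\mathbb E\log(1+|\Theta_i|^2/\epsilon)\le nsM/2+C_2(n+D).\tag{18}
$$
Conditionally on the selection, $\Theta_i=\sum_{t=1}^n\chi_tx_i^t$ satisfies
$$
\mathbb P\Big(|\Theta_i|\ge\tfrac12\max_{1\le t\le n}|x_i^t|\Big)\ge\tfrac12,\qquad
\mathbb P\Big(|\Theta_i|^2\ge\tfrac18\sum_{t=1}^n|x_i^t|^2\Big)\ge\tfrac1{12}.\tag{19}
$$
The first bound follows by flipping the coin of the largest term. The second follows from Paley–Zygmund, since $\mathbb E|\Theta_i|^2\ge\frac14\sum_t|x_i^t|^2$ and $\mathbb E|\Theta_i|^4\le3(\mathbb E|\Theta_i|^2)^2$.

**Step 5: the case $\lambda B_1\le\delta$.** Here $\lambda B_2\ge(1-2\delta)M$. Given that $t$ is selected, the probability that another selected $t'\in[i-D,i]$ has $|x_{i-t'}|>1$ is at most $\delta$. Together with (17), this gives
$$
\mathbb E\max_{t\text{ intact}}\log^+|x_{i-t}|^2\ge(1-\delta)\lambda B_2-\Delta\ge(1-3\delta)M-1,
$$
where an empty maximum is zero. By the first bound in (19) and $\epsilon\le1/16$, each expectation in (18) is at least half of this value. Dividing (18) by $n$ and letting $n\to\infty$ contradicts (15).

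**Step 6: the case $\lambda B_1>\delta$.** Let $V$ be the sum of $\min(1,|x_{i-t}|^2)$ over selected $t\in[i-D,i]$. Its mean exceeds $\delta$, and its variance is at most its mean. Paley–Zygmund gives $\mathbb P(V\ge\delta/2)\ge\delta/8$.

By (17), the damaged part of $V$ has mean at most $2\Delta$. It therefore exceeds $\delta/4$ with probability at most $\delta/16$. Hence $\sum_{t=1}^n|x_i^t|^2\ge\delta/16$ with probability at least $\delta/16$. The second bound in (19), inserted in (18), gives as $n\to\infty$
$$
\frac{r\delta}{192}\log\Big(1+\frac\delta{128\epsilon}\Big)\le\frac{sM}2+C_2.
$$
This is false for small $\epsilon$. Lemma D.2 now gives $\Gamma_*\ge s$, and we let $s\uparrow r$. ∎

*Proof of Theorem 5.1.* Proposition D.3 bounds the critical exponent for intervals by $\Gamma_*$. That exponent is at least $\kappa_*$. Appendix C gives $\kappa_*\ge\Gamma_*$ and $\kappa(a)\ge c\Gamma(a)$. ∎

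*Proof of Theorems 4.1 and 4.2 under Assumption L.* For $s<\kappa_*=\Gamma_*$, estimate (10) holds by (13). Lemma B.1 gives Theorem 4.2 and the lower bound in (3). It also gives uniform integrability, so the weak limit implies (4). Propositions 4.3 and D.3 give $\kappa(a)\le p\kappa_*$ for almost every $a$.

Now let $\eta_0$ have a bounded density. If $A_k\ne0$, then
$$
\sup_{x\in\mathbb R^p,\ y\in\mathbb R}\mathbb E\log^-\big||x+A_k\eta_0|^2-y\big|<\infty.\tag{20}
$$
Indeed, along lines in a fixed direction outside $\ker A_k$, the expression is a quadratic with a fixed nonzero leading coefficient. The probability that its absolute value is below $t$ is thus at most $CR^{q-1}\sqrt t+CR^{-2}$. Taking $R=t^{-1/(4q)}$ proves (20).

Suppose that $\mathbb E|e_0^{(a)}|^{pr}<\infty$ at one step $a$. If only one $A_k$ is nonzero, then $\kappa_*=\infty$ and there is nothing to prove. Otherwise take $k_1<k_2$ with $A_{k_1},A_{k_2}\ne0$, and put $d=k_2-k_1+1$.

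Let $X^{(l)}$ be the response to the innovations at times congruent to $l$ modulo $d$. The remainder $X_i-X_i^{(l)}$ is independent of $X^{(l)}$ and has bounded second moment. It contains an independent summand $A_k\eta$ with $k\in\{k_1,k_2\}$. By (20) and the Lipschitz property of $\varphi$,
$$
\mathbb E\big\{\log|1-a|X_i|^2|\ \big|\ X^{(l)}\big\}\ge\varphi(X_i^{(l)})-C_a.
$$
Conditional Jensen and Lemma A.1 give $\mathbb E\prod_{i\le n}(1+|X_i^{(l)}|^2)^r\le C^n$.

The $d$ processes $X^{(l)}$ are independent, and $1+|X_i|^2\le C\prod_l(1+|X_i^{(l)}|^2)$. Hence (2) holds on intervals, and $r\le\kappa_*$. ∎

## Appendix E. Regenerative designs

Let $\kappa_R$ be the supremum in Theorem 4.4. Say that $(U_r)$ holds if, for each $\delta>0$, there are $\epsilon,C>0$ with
$$
\mathbb E\prod_{i=1}^n\max(1,\epsilon|X_i|^2)^r\le Ce^{\delta n}\qquad(n\ge1).
$$

**Lemma E.1.** If $(U_r)$ holds, then $\kappa_R\ge r$.

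*Proof.* A cycle starts at time one with probability $1/\mathbb E\tau$. Hence $\mathbb E(W_\epsilon^r;\tau=n)\le C'e^{\delta n}$. For $s<r$, Hölder's inequality gives
$$
\mathbb EW_\epsilon^s\le\sum_n(C'e^{\delta n})^{s/r}\,\mathbb P(\tau=n)^{1-s/r}.
$$
This is finite for small $\delta$. ∎

*Proof of Theorem 4.4.* Suppose that (2) holds. Use $\max(1,\epsilon x)^r\le1+\epsilon^rx^r$ and expand over subsets. The expectation in $(U_r)$ is then at most $(1+C\epsilon^r)^n$. Lemma E.1 gives $\kappa_*\le\kappa_R$.

Conversely, let $r<\kappa_R$. By Hölder's inequality, $M=\mathbb E\tau W_\epsilon^r$ is finite for some $\epsilon$, and $M\ge1$. We claim that the product of $W_\epsilon^r$ over the cycles meeting $T$ has mean at most $M^{|T|}$. We prove this both in stationarity and for a process whose first cycle starts no later than $i=\min T$.

Sum over the starting time $t$ of the cycle covering $i$. A cycle starts at $t$ with probability at most one, and
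$$
\sum_{t\le i}\mathbb E(W_\epsilon^r;\tau>i-t)=M.
$$
After this cycle, the process restarts independently with fewer points of $T$ remaining. Induction proves the claim, and (2) follows. ∎

*Proof of Theorems 4.1 and 4.2 under Assumption R.* Take $s<s_1<s_2<\kappa_*$, and $\epsilon$ with $\mathbb EW_\epsilon^{s_2}<\infty$. The cycle formula for stationary expectations gives
$$
\mathbb P(W_a>1)\le\mathbb E\tau\,\mathbb P(a|X_0|^2>1).
$$
This decays faster than every power of $a$. Hence, for $a\le\epsilon$,
$$
\mathbb EW_a^{s_1}\le1+(\mathbb EW_\epsilon^{s_2})^{s_1/s_2}\,\mathbb P(W_a>1)^{1-s_1/s_2}\le1+Ca^2.
$$
The last $n$ times are covered by the cycle containing zero and the $n$ cycles before it. These cycles are independent. The first has the length-biased law, and $\mathbb E\tau W_\epsilon^{s_1}<\infty$. Therefore
$$
\mathbb Ee^{s_1\Xi_n}\le Ce^{Ca^2n}.
$$

Arrange the earlier cycles in groups of a fixed size. By the law of large numbers, the group size and then $m,R$ can be chosen so that each group is a good block with probability at least $1/2$. Let $N_n$ count the good groups within the last $n$ times.

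Chernoff bounds for the cycle lengths and for the group indicators give $\mathbb P(N_n\le c_0n)\le Ce^{-cn}$ for some $c_0>0$. Thus $\mathbb Ee^{-tN_n}\le Ce^{-c_0tn}$ for all small $t>0$. Hölder's inequality in (9) now proves (10). Lemma B.1 gives Theorem 4.2, the lower bound in (3), and (4).

Finally, suppose that $\liminf_{a\downarrow0}\kappa(a)>pr$. The moment of order $pr$ is then finite on some interval $(0,a_2]$, which has infinite logarithmic measure. Proposition 4.3 therefore applies with arbitrarily large $\Lambda$. This gives $(U_r)$, and so $r\le\kappa_*$. ∎

## Appendix F. The explicit criteria

*Proof of Theorem 3.1.* We first note that
$$
\liminf_{|x|\to\infty}J(x)/(\log|x|)^2=\gamma.\tag{21}
$$
The lower bound follows from $\mathbb P(|\eta_0-x|\le1)\le\mathbb P(|\eta_0|>|x|-2)$. Conversely, suppose that $J(x)\ge\gamma'(\log|x|)^2$ for all large $x$, with $\gamma'>0$. Summing over a lattice of unit balls gives $\mathbb P(|\eta_0|>t)\le\exp\{-(\gamma'-o(1))(\log t)^2\}$. Hence $\gamma\ge\gamma'$.

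Suppose that $\|A_k\|\le Ce^{-bk}$ with $b>0$. Subadditivity of $\log(1+|\cdot|)$ gives
$$
F_1(Au)\le\sum_j\Psi(u_j),\qquad
\Psi(x)=2\sum_k\log(1+|A_kx|)\le(1+o(1))\frac{(\log|x|)^2}b,
$$
where $o(1)$ refers to $|x|\to\infty$. By (21) and Lemma D.2, $\kappa_*\ge b\gamma$. This supplies the lower bounds in both parts.

For (i), the sequence $A_k$ eventually satisfies a scalar linear recurrence, of some order $d$, with nonzero constant coefficient. Running this recurrence backwards and using the hypothesis on $x$ gives $b'<\infty$ with
$$
\max_{k\le l<k+d}|A_lx|\ge e^{-b'k}|x|
$$
for all $x$ and all large $k$. A pattern with the single entry $x$ thus has amplification at least $(1+o(1))(\log|x|)^2/(db')$, for each fixed $\epsilon$. By (21), $\kappa_*\le db'\gamma$. Theorem 4.1 proves (i).

For (ii), put $b=\log(1/|\rho|)$ and $A_\infty=\lim\rho^{-k}A_k$. We may assume $\gamma<\infty$. Fix $a\le a_0$, and let $t=|x|\to\infty$ along a sequence attaining (21). For a large constant $L$, let $n$ be the largest integer with $|\rho|^nt\ge L$. Consider the event
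$$
|\eta_0-x|\le1,\qquad\max_{1\le j\le n}|\eta_j|\le R,\qquad\sum_{j<0}|\rho|^{|j|}|\eta_j|\le R.
$$
For a large fixed $R$, its probability is at least $e^{-J(x)}2^{-n-1}$. On it, $X_k=A_kx+O(1)$ for $0\le k\le n$.

Put $v=A_\infty x/|A_\infty x|$ and $d_k=a\rho^{2k}|A_\infty x|^2$. For sufficiently large constants $k_0$ and $L$,
$$
\|(aH_k-I)/d_k-vv^\top\|\le1/10\qquad(k_0\le k\le n).
$$
A matrix within $1/10$ of $vv^\top$ preserves the cone $\{y:|y|\le2|v^\top y|\}$. On this cone it multiplies $|v^\top y|$ by at least $4/5$. The update product over $k_0\le k\le n$ therefore has log norm at least
$$
\sum_{k=k_0}^n\log(4d_k/5)=(\log t)^2/b-O(\log t).
$$
For $r>b\gamma$, it follows that $\sup_j\mathbb E\|P_j(a)\|^r=\infty$. Lemma A.1 gives $\kappa(a)\le b\gamma$. ∎

*Proof of Corollary 5.2.* If $\|A\|=\infty$, then $\Gamma\equiv0$ by (8). For sub-Gaussian innovations, $J(x)\ge c|x|^2$, so $\Gamma(a)\ge c/(a\|A\|^2)$. Apply Theorems 4.1 and 5.1. ∎

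*Proof of Corollary 5.3.* Here $J(x)\asymp\min(|x|^2,|x|^\alpha)$. If $\Gamma(1)>0$, then
$$
\#\{i:|(Au)_i|>1\}\le F_1(Au)/\log2\le C\sum_j|u_j|^\alpha.
$$
Homogeneity gives weak type $(\alpha,\alpha)$. So failure of weak type implies $\kappa_*=0$. The innovation density is bounded, and Theorem 4.1 then gives $\kappa(a)=0$ for every $a\le a_0$.

Now assume weak type. Lemma D.1 gives $\|A\|<\infty$. For $\alpha<2$,
$$
F_\epsilon(Au)=\int_0^\infty\frac{2\epsilon t}{1+\epsilon t^2}\,\#\{i:|(Au)_i|>t\}\,dt\le C\epsilon^{\alpha/2}\sum_j|u_j|^\alpha.
$$
Use this bound for the entries with $|u_j|>1$, and the $\ell^2$ bound for the others. For $\alpha=2$, use the $\ell^2$ bound throughout. In both cases $\Gamma(\epsilon)\ge c\epsilon^{-\alpha/2}$ for $\epsilon\le1$. Hence $\kappa(a)\ge ca^{-\alpha/2}$.

For the reverse bound, let $\nu$ multiply $\eta_1,\ldots,\eta_n$ by $La^{-1/2}\ge1$. Its entropy is at most $CnL^\alpha a^{-\alpha/2}$. Fix $k$ with $A_k\ne0$. By (20), a large constant $L$ ensures that
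$$
\mathbb E_\nu\log\big|1-a|X_i|^2\big|\ge2\log L-C\ge1\qquad(k<i\le n).
$$
By (11),
$$
\log\mathbb E\prod_{k<i\le n}\big|1-a|X_i|^2\big|^{r/p}\ge(r/p)(n-k)-Cna^{-\alpha/2}.
$$
Letting $n\to\infty$ in Lemma A.1 gives $\kappa(a)\le Cpa^{-\alpha/2}$.

Finally, let $\|A_k\|\asymp(k+1)^{-b}$ with $b>1$. For $\alpha\ge1$, Young's inequality gives weak type. For $\alpha<1$, we use the classical summation argument for weak $\ell^\alpha$ (Stein, Taibleson and Weiss, 1981). Patterns with one entry show that the bound $\#\{k:\|A_k\|>y\}\le Cy^{-\alpha}$ is necessary. This bound is equivalent to $\alpha b\ge1$.

To see that it is sufficient, discard the times $i$ at which some $\|A_{i-j}\||u_j|$ exceeds $t$. There are at most $Ct^{-\alpha}\sum_j|u_j|^\alpha$ of them. The remaining terms have total sum at most $Ct^{1-\alpha}\sum_j|u_j|^\alpha$, and Markov's inequality finishes the proof. ∎
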